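# Sharp Per-Record Sensitivity of Degree-One Rips Persistence and the Cost of Private Betti-Curve Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-guided federated learning groups clients by summaries of their Vietoris–Rips persistence diagrams. Privatising these summaries requires knowing how far one record can move them, and pTopoFL (Vomo-Donfack et al., 2026) uses only a trivial bound. We determine the worst case in homological degree one, for $n$ records in $[0,1]^d$ with $d\ge2$ fixed. For $1\le p<d$, the largest $p$-Wasserstein change caused by replacing $k$ records has order

$$k^{1/p-1/d}\,(n/k)^{\max\{0,\;1/p-2/(d-1)\}}.$$

The influence of one record is bounded in $n$ exactly when $d\le 2p+1$. The lower bound is an explicit example, and the upper bound comes from a new packing inequality for bar lengths.

For fixed $d\ge3$ we also obtain three results, each sharp up to constants. Filling short-lived quadrilaterals gives a Betti curve with the optimal trade-off between bias and sensitivity. The worst-case $L^1$ error of the best $\varepsilon$-differentially private Betti curve has order $n^{1-2/d}\varepsilon^{-1/d}$, for $\varepsilon\le1$ and $\varepsilon n$ large. For a fixed binning of Betti curves, we find the margin needed to recover a two-cluster partition of clients under pure differential privacy.

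## 1 Introduction

In pTopoFL (Vomo-Donfack et al., 2026), each client sends a descriptor built from its Rips diagrams in degrees $0$ and $1$, and the server clusters these descriptors. For record-level differential privacy (DP), the authors calibrate noise to the diameter of the unit sphere, and the noise erases the partition. They leave two questions open: whether a better sensitivity bound holds, and whether a less sensitive summary could be used instead.

Both questions lead to the quantity

$$\omega_p(n,k)=\sup\bigl\{W_p(\mathrm{Dgm}_1X,\mathrm{Dgm}_1X') : X,X'\in([0,1]^d)^n\text{ differ in at most }k\text{ records}\bigr\}.$$

Known results on bar counts and stability bound it by $O(n^{1/p-1/d})$ for $p<d$. That is the size of an entire diagram, so it does not distinguish one changed record from $n$. We find the exact order of $\omega_p(n,k)$.

**Why degree one.** In fixed dimension, a new point joins only boundedly many components at any scale. Loops behave differently: one point can fill a number of them proportional to $n$. The problem is to decide how long those loops can live.

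**Scope with respect to the descriptor.** The main theorems concern the full dataset in a known cube, before min–max normalisation or subsampling. Proposition 7 treats the 46-dimensional pTopoFL descriptor itself.

**Contributions.** Constants depend on the dimension throughout.

1. **A packing inequality** (Theorem 2). At one scale and in a bounded region, the bar lengths raised to the power $(d-1)/2$ have a sum bounded independently of the number of points. No smaller power works.
2. **The exact sensitivity** (Theorem 3), for $d\ge2$ and $1\le p<d$. For example, the largest $L^1$ change that one record causes in the Betti curve has order $1$ in $\mathbb R^3$, $n^{1/3}$ in $\mathbb R^4$ and $n^{17/19}$ in $\mathbb R^{20}$.
3. **An optimal low-sensitivity summary** (Theorem 4), for $d\ge3$, computable in polynomial time.
4. **Lower bounds for all private mechanisms** (Theorem 5, Corollary 6), for $d\ge3$. They cover release of the Betti curve and recovery of the partition, and our summary attains them.
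5. **A limit on the original calibration** (Proposition 7). The sensitivity bound $2$ of pTopoFL improves to $\sqrt2$. No smaller constant holds uniformly in dimension and subsample size.

## 2 Background

### 2.1 Persistent homology

Homology has coefficients in $\mathbb F_2$. The Rips complex $R_t(X)$ consists of the subsets of $X$ of diameter at most $t$, with repeated records counted once. Write

$$M(X)=(H_1R_t(X))_{t\ge0},\qquad \beta_X(t)=\dim H_1R_t(X),\qquad \mathrm{TP}(X)=\int_0^\infty\beta_X .$$

Every persistence module below is a finite sum of bars $[t_-,t_+)$. For a module $M$, let $N(M)$ be its number of bars, and let $\|M\|_p^p$ be the sum of the $p$-th powers of their lengths. Let $M|_r$ denote its restriction to the *window* $[r,2r)$.

The distance $W_p$ is the least $\ell^p$ norm of the costs of a partial matching of bars. A matched pair costs its larger endpoint displacement, and an unmatched bar costs half its length. Thus

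$$|\mathrm{TP}(X)-\mathrm{TP}(X')|\le\|\beta_X-\beta_{X'}\|_{L^1}\le2W_1(M(X),M(X')).\tag{1}$$

We use the structure theorem of Bauer and Lesnick (2015). Suppose $M'$ is a quotient of $M$, and list the bars with a given birth time by decreasing length. Then the $i$-th bar of $M'$ is contained in the $i$-th bar of $M$. The same holds for submodules, with death times in place of birth times. Consequently, passing to a subquotient cannot increase $N$, $\|\cdot\|_p$, or the length of the $i$-th longest bar. We call this *monotonicity*.

### 2.2 Privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$ and all $X,X'$ differing in one record. It is $\varepsilon$-DP if $\delta=0$. When $X,X'$ differ in $g$ records, iteration gives

$$\Pr[\mathcal A(X)\in E]\le e^{g\varepsilon}\bigl(\Pr[\mathcal A(X')\in E]+g\delta\bigr).\tag{2}$$

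The *sensitivity* of a statistic is its largest change under replacement of one record. If a vector has $\ell^1$ sensitivity at most $\Delta$, adding independent Laplace noise of scale $\Delta/\varepsilon$ to its coordinates is $\varepsilon$-DP (Dwork and Roth, 2014).

## 3 The constructions

Throughout, $s=(d-1)/2$.

### 3.1 A switch controlled by one record

Fix an integer $q\ge2$, a scale $r>0$ and a height $\tau\in[r,2r)$. Put

$$\sigma=\frac{r}{2q\sqrt d},\qquad \Gamma=\sigma\{0,\dots,q-1\}^{d-1}.$$

The *open switch* consists of the two plates $\Gamma\times\{0\}$ and $\Gamma\times\{\tau\}$. The *closed switch* also contains the point $(0,\tau/2)$.

**Proposition 1 (Switch).** *All degree-one bars of the closed switch end by time $r/2$. The open switch has the same bars and, in addition, $q^{d-1}-1$ copies of*

$$I(\tau)=\bigl[\tau,\sqrt{\tau^2+\sigma^2}\bigr),\qquad \frac{r}{20dq^2}\le|I(\tau)|\le\frac{r}{8dq^2}.$$

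*Proof.* Each plate has diameter less than $r/2$. For $t<r/2$, no edge joins the plates to each other or to the extra point. For $t\ge r/2$, each plate is a simplex.

Consider the closed switch. For $r/2\le t<\tau$, the extra point is coned to a possibly empty face of each simplex, which creates no loop. For $t\ge\tau$ the whole complex is a cone.

In the open switch, the simplices are disjoint for $t<\tau$. For $t\in I(\tau)$ they are joined by $q^{d-1}$ disjoint edges, giving $q^{d-1}-1$ loops. Afterwards the bipartite graph between them is connected. Any two cross edges are then linked by a chain of triangles, so $H_1=0$.

Finally, $|I(\tau)|=\sigma^2/(\tau+\sqrt{\tau^2+\sigma^2})$, and the denominator lies in $[2r,5r]$. ∎

In particular, for every $d\ge2$, one record can change the bar count, or the Betti number at a prescribed threshold in $(0,1]$, by a constant multiple of $n$. We therefore work with integrals of Betti curves.

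### 3.2 The filled Betti curve

For $h\ge0$, let $Y_t^h(X)$ be the following two-dimensional cell complex:

- its graph is the graph of $R_t(X)$;
- it has a 2-cell on every triangle;
- it has a 2-cell on every 4-cycle with a diagonal of length at most $t+h$.

The diagonal is not added as an edge. Put $M^h(X)=(H_1Y^h_t(X))_t$. This is a quotient of $M(X)$, and $M^0(X)=M(X)$.

For $d\ge3$ and a real parameter $k\in[1,n]$, define

$$r_0=k^{-1/d},\qquad h=r_0(k/n)^{1/s},\qquad \tilde\beta^{\,k}_X(t)=\dim M^h_t(X)\cdot\mathbf 1\{t<r_0\}.\tag{3}$$

The filtration has $O(n^4)$ cells, so matrix reduction computes this curve in polynomial time.

> **Algorithm 1: Private Betti-curve descriptor**
>
> **Require:** data $X$; budget $\varepsilon$; parameter $k$; public disjoint intervals $J_1,\dots,J_L$.
>
> 1. Compute $\tilde\beta^{\,k}_X$ from (3).
> 2. Let $\Delta$ be the sensitivity bound in Theorem 4(a).
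> 3. Return $\int_{J_j}\tilde\beta^{\,k}_X+\xi_j$ for $j\le L$, with independent Laplace variables $\xi_j$ of scale $\Delta/\varepsilon$.

## 4 Theory

Complete proofs are given in Appendix A.

### 4.1 Setting

Datasets have $n\ge n_0:=2^d+1$ records in $[0,1]^d$, with $d\ge2$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $p$ unless stated otherwise. Define

$$\Lambda_p(k)=k^{1/p-1/d}(n/k)^{\max\{0,\,1/p-1/s\}}.$$

For $d\ge3$ this gives $\Lambda_1(k)=n^{1-1/d}(k/n)^{\frac{d+1}{d(d-1)}}$.

### 4.2 How many long loops fit at one scale?

**Theorem 2 (Packing).** *Let $U\subset\mathbb R^d$ be a finite set covered by $m$ balls of radius $r$. Then:*

*(a) $\|M(U)|_r\|_s^s\le Cmr^s$;*

*(b) $N(M^h(U)|_r)\le Cm(1+r/h)^s$ for every $h>0$.*

The bars $I(r)$ of an open switch have $p$-th power sum of order $r^pq^{2(s-p)}$. Hence (a) fails for every exponent below $s$.

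### 4.3 The influence of $k$ records

**Theorem 3 (Sharp sensitivity).** *For $1\le p<d$ and every integer $1\le k\le n$,*

$$\omega_p(n,k)\asymp\Lambda_p(k).$$

*Over the same pairs of datasets, the suprema of $\|\beta_X-\beta_{X'}\|_{L^1}$ and of $|\mathrm{TP}(X)-\mathrm{TP}(X')|$ both have order $\Lambda_1(k)$.*

Since $W_p$ is non-increasing in $p$, it follows for every $p\ge1$ that $\omega_p(n,1)$ is bounded in $n$ if and only if $d\le2p+1$. There is no logarithmic loss at the critical dimension. In particular, the amplitude $\|M(X)\|_2$ has bounded sensitivity for $d\le5$.

### 4.4 The trade-off between bias and sensitivity

**Theorem 4 (Optimal summary).** *Let $d\ge3$ and $1\le k\le n$.*

*(a) For every $X$, $\|\tilde\beta^{\,k}_X-\beta_X\|_{L^1}\le C\Lambda_1(k)$. The $L^1$ sensitivity of $\tilde\beta^{\,k}$ is at most $\Delta=C\Lambda_1(k)/k$.*

*(b) Every $L^1$-valued statistic that stays within $c\Lambda_1(k)$ of $\beta_X$ for all $X$ has sensitivity at least $c\Lambda_1(k)/k$.*

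By (a), Algorithm 1 is $\varepsilon$-DP.

### 4.5 What can any private mechanism achieve?

**Theorem 5 (Minimax release).** *Let $d\ge3$, $0<\varepsilon\le1$, $\varepsilon n\ge n_0^2$ and $0\le\delta\le\varepsilon/10$. Then*

$$\inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_X\ \mathbb E\|\mathcal A(X)-\beta_X\|_{L^1}\asymp n^{1-2/d}\varepsilon^{-1/d}.$$

*Algorithm 1, with its output read as a step function, attains this order with $\delta=0$.*

For constant $\varepsilon$, this error lies strictly between two other orders: the influence $n^{1-2/(d-1)}$ of one record, and the size $n^{1-1/d}$ of the largest Betti curve.

We next turn to clustering. Fix a partition of $[0,\infty)$ into intervals $J_1,\dots,J_L$, and describe a client by $v(X)=(\int_{J_j}\beta_X)_{j\le L}$. As in pTopoFL, the *margin* of a partition of clients is its least between-cluster distance minus its largest within-cluster distance. Here distances are measured in $\ell^1$.

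**Corollary 6 (Private partition recovery).** *Let $d\ge3$ and $0<\varepsilon\le1$. Suppose $K\ge3$ clients hold $n$ records each, with $\log K\le\varepsilon n$. Put*

$$\gamma_*=n^{1-1/d}\Bigl(\frac{\log K}{\varepsilon n}\Bigr)^{\frac{d+1}{d(d-1)}}.$$

*(a) Suppose a two-cluster partition has margin at least $C_{d,L}\gamma_*$. If every client runs Algorithm 1 with $k=\varepsilon^{-1}\log K$, average linkage recovers the partition with probability at least $1-1/K$.*

*(b) No $\varepsilon$-DP procedure recovers every two-cluster partition of margin at least $c\gamma_*$ with probability at least $2/3$. This holds even for a trusted curator who sees all records.*

### 4.6 The original descriptor

The pTopoFL descriptor $\phi$ is computed after coordinate-wise min–max normalisation. In each of degrees $0$ and $1$, it lists twenty Betti numbers, the number of finite bars, their entropy and their amplitude. Its degree-one filtration stops at the 95th percentile of pairwise distances. The server uses $\hat\phi=\phi/\|\phi\|_2$.

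**Proposition 7.** *The Euclidean sensitivity of $\hat\phi$ is at most $\sqrt2$. Suppose that $n\ge10$ and that each subsample is the whole dataset. If $d\ge2m$, where $m=\lfloor(n-1)/2\rfloor$, then its squared sensitivity is at least*

$$2-\frac{2\sqrt{22}\,n}{(m-1)^2}.$$

At the subsample size $n=80$ used by pTopoFL, and for $d\ge78$, the sensitivity thus exceeds $1.2$.

### 4.7 What the theory does not say

- The lower bounds are worst-case. Data from a particular distribution may be easier to privatise.
- Averaging over disjoint subsamples of fixed size also lowers sensitivity. It changes the target, and Theorems 4 and 5 concern the curve of the full dataset.
- Our upper-bound constants grow at least exponentially with $d$. They give no useful numerical guarantee at $d=20$ and $n=80$.

## 5 Related work

**Private topology.** Kang et al. (2024) show that the bottleneck sensitivity of Čech diagrams does not vanish as $n$ grows, and they privatise distance-to-measure diagrams instead. The bottleneck distance records only the largest displacement. Betti curves accumulate the displacements of all bars, which produces the dimension threshold found here.

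**Wasserstein stability.** Cohen-Steiner et al. (2010) derive stability from bounded total persistence, which requires an exponent at least the dimension (see also Schweinhart, 2018). Skraba and Turner (2020) bound Wasserstein distances between Rips diagrams by point displacements, with constants that count cells at a vertex. Theorem 3 shows that any such constant must grow with $n$ in degree one when $d>2p+1$. Lemma 8 is a form of their algebraic stability theorem.

**Extremal Rips complexes.** Goff (2011) proves that the first Betti number is $O(n)$, and Koyama et al. (2023) relate degree-one bars to the relative neighbourhood graph. Edelsbrunner et al. (2024) prove linear bounds for classes that persist over a fixed interval.

We borrow Goff's reduction to pairs of small cubes and his near-orthogonality observation (Lemmas 3.3, 3.5 and 4.3 of the arXiv version). Two cliques joined by a matching appear there and in Chazal et al. (2014). The new step is the comparison with growing balls in $\mathbb R^{d-1}$, which controls the lengths of the bars. The exponent $(d-1)/2$ also governs critical values of distance functions (Fu, 1985; see Rataj and Zajíček, 2019, for the plane).

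**Standard tools.** The cones in Lemma 10 are those of Yao (1982). Low-sensitivity proxies are familiar from node privacy (Kasiviswanathan et al., 2013). Our privacy lower bounds apply Assouad's method and the packing argument of Hardt and Talwar (2010) to arrays of switches.

## 6 Discussion and limitations

One record can destroy many loops only if most of them are short-lived. Filling quadrilaterals removes these loops by a local rule, and locality keeps the resulting curve insensitive.

**Limitations.**

1. *Degree.* Degrees above one are not covered.
2. *Range.* Theorem 3 assumes $p<d$, and the privacy rates assume $d\ge3$.
3. *Privacy model.* Corollary 6(b) is proved for pure DP only.
4. *Evidence.* We report no experiments and make no claim about downstream training loss.

## 7 Conclusion

We determined, up to constants, how far $k$ records can move a degree-one Rips diagram in $W_p$ for $p<d$. For $d\ge3$ this yields an optimal low-sensitivity Betti curve. It also gives matching upper and lower bounds for releasing Betti curves privately and for clustering clients by them.

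## Appendix A: Proofs

### A.1 Auxiliary lemmas

**Lemma 8 (Kernel and cokernel).** *For a morphism $f:M\to M'$ of modules with finite bars, and $p\ge1$,*

$$W_p(M,M')\le\|\ker f\|_p+\|\operatorname{coker}f\|_p.$$

*Proof.* Factor $f$ through its image. By duality it suffices to treat a surjection $M\to M/\mathcal K$. Match bars as in the structure theorem. Let $x_i$ be the length lost by the $i$-th bar of $M$, which is its whole length if it is unmatched. Let $\ell_j$ be the bar lengths of $\mathcal K$.

For $\lambda>0$, let $M[\lambda]$ be the submodule of elements that die within time $\lambda$. Passing to $M/M[\lambda]$ shortens each bar by at most $\lambda$. Since $M/\mathcal K[\lambda]$ surjects onto $M/M[\lambda]$, the same holds for $M/\mathcal K[\lambda]$. Passing further to $M/\mathcal K$ removes total length $\|\mathcal K/\mathcal K[\lambda]\|_1$. Therefore

$$\sum_i(x_i-\lambda)_+\le\sum_j(\ell_j-\lambda)_+ .$$

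For $p=1$, let $\lambda\to0$. For $p>1$, integrate against $p(p-1)\lambda^{p-2}\,d\lambda$. In both cases $\sum x_i^p\le\sum\ell_j^p$. ∎

**Lemma 9 (Growing balls).** *Take finitely many $z_i\in\mathbb R^{d-1}$ and $t_i\ge0$. For $t\ge t_i$, let $B_i(t)$ be the closed ball with centre $z_i$ and radius $\rho_i(t)=\frac12\sqrt{t^2-t_i^2}$. Let $\Omega_t=\bigcup_{t_i\le t}B_i(t)$, and let $V$ be the volume of the unit ball. The bars of $H_0(\Omega_t)$, restricted to $[0,T)$, satisfy*

$$\sum(t_+^2-t_-^2)^s\le4^s\operatorname{vol}(\Omega_T)/V.$$

*Proof.* Cut $[0,T]$ at the times when a ball appears or two balls first meet. Take $t<t'$ inside one piece. Let $G$ be a component of $\Omega_t$, and let $G'$ be the corresponding component of $\Omega_{t'}$. Let $\rho,\rho'$ be the radii of its oldest ball at these two times.

Smaller balls grow faster, because $d\rho_i/dt=t/(4\rho_i)$. Hence $G'$ contains the $(\rho'-\rho)$-neighbourhood of $G$. Write $\operatorname{vol}G=Vx^{d-1}$, so that $x\ge\rho$. The Brunn–Minkowski inequality gives

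$$\operatorname{vol}G'-\operatorname{vol}G\ge V\bigl[(x+\rho'-\rho)^{d-1}-x^{d-1}\bigr]\ge V\bigl[\rho'^{\,d-1}-\rho^{d-1}\bigr].$$

By the elder rule, the bars alive at time $t$ correspond to the components, each bar being born with its component's oldest ball. Sum over components and pieces. The contributions of a bar telescope to $V4^{-s}(t_+^2-t_-^2)^s$. ∎

**Lemma 10 (Locality).** *Let $X,S\subset\mathbb R^d$ be disjoint finite sets and $h\ge0$. Let $\mathcal K$ and $\mathcal Q$ be the kernel and cokernel of $M^h(X)\to M^h(X\cup S)$.*

*(i) $N(\mathcal Q)\le C|S|$. In particular, taking $X=\emptyset$, $N(M^h(S))\le C|S|$.*

*(ii) $\mathcal K|_r$ is a subquotient of $M^h(U)|_r$, where $U=\{x\in X:\operatorname{dist}(x,S)\le4r\}$.*

*Proof.* Write $Y=Y^h_t$.

(i) By the exact sequence of the pair, $\mathcal Q$ embeds in $H_1(Y(X\cup S),Y(X))$. This in turn embeds in the module $F$ of relative 1-chains modulo boundaries, which is spanned by the edges meeting $S$.

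Cover the nonzero vectors by $C$ cones, within each of which all angles are below $60^\circ$. For each $x\in S$ and each cone, select a shortest edge $xy'$ leaving $x$ in that cone, if there is one. Any other edge $xy$ in that cone satisfies $|y-y'|<|x-y|$. Thus $xy=xy'+y'y$ in $F$ from the moment $xy$ appears.

The edge $y'y$ either vanishes in $F$ or meets $S$. By induction on length, the selected edges generate $F$. Hence $N(F)\le C|S|$, and monotonicity applies.

(ii) For $t<2r$, every cell meeting $S$ has all its vertices in $U\cup S$. So $Y(X\cup S)$ is the union of $Y(X)$ and $Y(U\cup S)$, whose intersection is $Y(U)$. By Mayer–Vietoris, $\mathcal K_t$ lies in the image of $H_1Y(U)\to H_1Y(X)$. ∎

### A.2 Proof of Theorem 2

*Reduction to two blocks.* Partition space into congruent half-open cubes of diameter $r/10$. Call their nonempty intersections with $U$ *blocks*. At most $Cm$ pairs of blocks are joined by an edge shorter than $2r$.

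Fix $h\ge0$ and let $t\in[r,2r)$. Let $\Sigma$ consist of the vertices, edges and triangles that lie within single blocks. Since $H_1(\Sigma)=0$, the space $M^h_t(U)$ embeds in $H_1(Y^h_t(U),\Sigma)$. The latter is spanned by the edges between blocks.

For distinct blocks $A,B$, let $E^{AB}_t$ be the vector space on the edges $ab\in A\times B$ of length at most $t$, subject to

$$ab=a'b'\quad\text{whenever}\quad\min\{|a-b'|,|a'-b|\}\le t+h.\tag{4}$$

Edges sharing an endpoint are always identified. Each relation (4) holds in $H_1(Y^h_t(U),\Sigma)$, through a triangle or the filled quadrilateral $abb'a'$. Thus $M^h(U)|_r$ is a subquotient of $\bigoplus E^{AB}|_r$. It suffices to prove both bounds for one summand, with $m=1$.

Let $c_A,c_B$ be the centres of the two cubes. If $|c_B-c_A|\le0.9r$, all edges are present at time $r$, and the summand is a single bar. Otherwise all edges have length at least $0.8r$. Assume this, and let $\mathbf e$ be the unit vector along $c_B-c_A$.

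*Minimal edges.* Order $A\times B$ by length, breaking ties arbitrarily. Call an edge *minimal* if it precedes every other edge with which it shares an endpoint. Following a decreasing chain shows that every edge, whenever present, equals a minimal edge in $E^{AB}$.

Let the minimal edges be $a_ib_i$, with lengths $t_i$. For $i\ne j$, put $u=a_i-a_j$ and $v=b_i-b_j$. Expanding squares gives

$$|a_i-b_j|^2+|a_j-b_i|^2=t_i^2+t_j^2+2\langle u,v\rangle.\tag{5}$$

By minimality, both distances on the left are at least $\max\{t_i,t_j\}$. Hence $\langle u,v\rangle\ge0$.

Also by minimality, $b_i$ is at least as close to $a_i$ as to $a_j$, and the reverse holds for $b_j$. So some $y$ on the segment $[b_i,b_j]$ satisfies $\langle u,y-(a_i+a_j)/2\rangle=0$. The second vector is within $r/10$ of $c_B-c_A$, so $|\langle u,\mathbf e\rangle|\le|u|/9$. Symmetrically, $|\langle v,\mathbf e\rangle|\le|v|/9$. Therefore

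$$\langle u+v,\mathbf e\rangle^2\le\tfrac2{81}(|u|^2+|v|^2)\le\tfrac2{81}|u+v|^2.$$

Let $z_i$ be the orthogonal projection of $a_i+b_i$ onto $\mathbf e^\perp\cong\mathbb R^{d-1}$. These points lie in a ball of radius $r/10$. The last display gives $\langle u,v\rangle\le\frac14|u+v|^2\le|z_i-z_j|^2$. Substituting in (5),

$$\min\{|a_i-b_j|,|a_j-b_i|\}^2\le\tfrac12(t_i^2+t_j^2)+|z_i-z_j|^2.\tag{6}$$

*Part (a).* Take $h=0$ and form the balls of Lemma 9. If $B_i(t)$ meets $B_j(t)$, then

$$|z_i-z_j|^2\le2\rho_i(t)^2+2\rho_j(t)^2=t^2-\tfrac12(t_i^2+t_j^2).$$

By (6) and (4), the two edges are equal in $E^{AB}_t$. Sending the component of $B_i(t)$ to $a_ib_i$ therefore defines a surjection of modules $H_0(\Omega)|_r\to E^{AB}|_r$.

Apply Lemma 9 with $T=2r$. The set $\Omega_{2r}$ lies in a ball of radius $1.1r$. A bar meeting the window has $t_+^2-t_-^2\ge r(t_+-t_-)$. Hence $\|E^{AB}|_r\|_s^s\le(5r)^s$.

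*Part (b).* Scan the minimal edges in order. Discard $j$ if an edge $i$ already kept has $|z_i-z_j|^2\le rh$. In that case the right side of (6) is at most $t_j^2+rh\le(t_j+h)^2$, so edge $j$ equals edge $i$ whenever it is present.

The kept edges therefore generate $E^{AB}$. Their points $z_i$ are $\sqrt{rh}$-separated in a $(d-1)$-dimensional ball of radius $r/10$. There are at most $C(1+r/h)^s$ of them. ∎

### A.3 Proof of Theorem 3

*Upper bound.* Compare both datasets with their union $Z$. It suffices to treat the inclusion $X\subset Z$, which adds at most $k$ points. Let $\mathcal K,\mathcal Q$ be the kernel and cokernel of $M(X)\to M(Z)$.

Sums over $r$ below run over powers of two not exceeding $\sqrt d$. A bar $[t_-,t_+)$ of length $\ell$ has length at least $\ell/2$ inside $[t_+/2,t_+)$, which meets at most two such windows. So it has length at least $\ell/4$ in one window, and that window has $r\ge\ell/4$.

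The unit cube is covered by $Cr^{-d}$ balls of radius $r$. By Theorem 2(a), the number of bars of $M(Z)$ with length at least $\ell$ is at most

$$C\sum_{r\ge\ell/4}r^{s-d}\ell^{-s}\lesssim\ell^{-d}.$$

By monotonicity, the $i$-th longest bar of $\mathcal Q$ has length $\lesssim i^{-1/d}$. Lemma 10(i) then gives

$$\|\mathcal Q\|_p^p\lesssim\sum_{i\le Ck}i^{-p/d}\lesssim k^{1-p/d}.\tag{7}$$

The set $U$ of Lemma 10(ii) is covered by $Cm_r$ balls of radius $r$, where $m_r=\min\{k,r^{-d}\}$. Hence $\|\mathcal K|_r\|_s^s\lesssim m_rr^s$. Moreover, $\mathcal K|_r$ has at most $Cn$ bars, each of length at most $r$. Using Hölder's inequality when $p<s$,

$$\|\mathcal K|_r\|_p^p\lesssim\begin{cases}m_r\,r^p,&p\ge s,\\ n^{1-p/s}m_r^{p/s}r^p,&p<s.\end{cases}$$

Since $p<d$ and $s<d$, both expressions decay geometrically on either side of $r=k^{-1/d}$. Thus

$$\|\mathcal K\|_p^p\le4^p\sum_r\|\mathcal K|_r\|_p^p\lesssim\Lambda_p(k)^p.$$

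Lemma 8 and (1) give all three upper bounds.

*Arrays of switches.* For the lower bounds we may assume $k\le n/n_0$. Otherwise replace $k$ by $\lfloor n/n_0\rfloor$, which changes $\Lambda_p(k)$ by a constant factor.

Put $r=1/(6\lceil k^{1/d}\rceil)$, and choose $q\ge2$ with $k(2q^{d-1}+1)\le n$. Place $k$ switches in the unit cube at points of a grid of spacing $6r$. They are at least $4r$ apart, so they do not interact for $t<4r$.

Give each switch one control record, which either closes it or repeats a plate point. All remaining records repeat a plate point. The largest admissible $q$ satisfies $q^{d-1}\asymp n/k$.

*Lower bound for $W_p$.* Give all switches height $r$. Let them all be open in $X$ and closed in $X'$. Every bar of $X'$ ends by $r/2$ or starts at or after $4r$. Each of the $k(q^{d-1}-1)$ copies of $I(r)$ in $X$ therefore costs at least $|I(r)|/2$ in any matching. Hence

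$$W_p(M(X),M(X'))\gtrsim k^{1/p-1/d}\,q^{(d-1)/p-2}.$$

Take $q=2$ if $p\ge s$, and the largest admissible $q$ otherwise. This gives $\Lambda_p(k)$.

*Lower bound for total persistence.* Use the same pair, with $q$ chosen for $p=1$. As sets, $X\subset X'$, and the copies of $I(r)$ lie in the kernel of $M(X)\to M(X')$. By (7),

$$\mathrm{TP}(X)-\mathrm{TP}(X')=\|\mathcal K\|_1-\|\mathcal Q\|_1\ge c\Lambda_1(k)-Ck^{1-1/d}.$$

A second example gives a change of at least $c'k^{1-1/d}$. For $k<2^d$, use a single switch with $q=2$. Otherwise put $\nu=\lfloor k^{1/d}\rfloor$, start with all records at the origin, and move at most $k$ of them to form the grid $\nu^{-1}\{0,\dots,\nu-1\}^d$. For $t\in[1/\nu,\sqrt2/\nu)$ the complex is the grid graph, with first Betti number $d\nu^{d-1}(\nu-1)-\nu^d+1\gtrsim k$.

The larger of the two lower bounds is $\gtrsim\Lambda_1(k)$. By (1), it also applies to Betti curves. ∎

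### A.4 Proof of Theorem 4

From (3), $h\le r_0$, $nh=\Lambda_1(k)$ and $(r_0/h)^s=n/k$.

*Bias.* A quadrilateral filled at time $t$ bounds in $R_{t+h}$. Therefore

$$\operatorname{rank}(M_t\to M_{t+h})\le\dim M^h_t\le\dim M_t.$$

Filling thus changes the curve by at most $hN(M(X))\lesssim nh$ in $L^1$. For the discarded tail, Theorem 2(a) and Hölder's inequality give, since $s\ge1$,

$$\int_{r_0}^\infty\beta_X\lesssim\sum_{r>r_0/2}n^{1-1/s}r^{1-d/s}\lesssim\Lambda_1(k).$$

*Sensitivity.* By passing through the union, it suffices to add one point. This changes $\dim M^h_t$ by at most $\dim\mathcal K_t+\dim\mathcal Q_t$. Lemma 10(i) gives $\dim\mathcal Q_t\le C$.

By Lemma 10(ii) and Theorem 2, $\mathcal K|_r$ has at most $C(1+r/h)^s$ bars and satisfies $\|\mathcal K|_r\|_s\lesssim r$. Hölder's inequality gives $\|\mathcal K|_r\|_1\lesssim r(1+r/h)^{s-1}$. Summing over $r<r_0$, the sensitivity is

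$$\lesssim r_0(r_0/h)^{s-1}=nh/k.$$

*Optimality.* Let a statistic have error at most $\eta$ and sensitivity $\Delta'$. Changing records one at a time in Theorem 3 gives $2\eta+k\Delta'\gtrsim\Lambda_1(\lfloor k\rfloor)\asymp\Lambda_1(k)$. This proves (b). ∎

### A.5 Proof of Theorem 5

Put $T=(\varepsilon n)^{1/(s+1)}$ and $k=T/\varepsilon\in[1,n]$. Then

$$n/k=T^s,\qquad r_0/h=T,\qquad\Lambda_1(k)=n^{1-2/d}\varepsilon^{-1/d}.$$

*Upper bound.* Run Algorithm 1 with $L=\lceil T\rceil$ equal bins partitioning $[0,r_0)$. Output the step function with the released bin integrals, and zero beyond $r_0$.

Averaging over bins is an $L^1$ contraction. On $[0,r_0)$ it changes the indicator of a bar by at most $2h$, and there are at most $Cn$ bars. With Theorem 4(a), the deterministic error is therefore $\lesssim\Lambda_1(k)$. The noise has expected norm $L\Delta/\varepsilon\lesssim\Lambda_1(k)$.

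*Lower bound.* Put $g=\lfloor1/\varepsilon\rfloor$, $T'=\lfloor T\rfloor$ and $k'=gT'\in[k/4,k]$. Build an array of $k'$ switches with the largest admissible $q$. This is possible because $n/k'\ge T^s\ge n_0$. Maximality of $q$ gives

$$T^s<2(q+1)^{2s}+1\le3(3q/2)^{2s},$$

so $T\le7q^2$.

Divide the switches into $T'$ groups of size $g$, and give group $j$ the height $\tau_j=r(1+(j-1)/T')$. By Proposition 1, the intervals $I(\tau_j)$ are disjoint. For $x\in\{0,1\}^{T'}$, let $X_x$ have group $j$ open exactly when $x_j=1$. Then

$$\int_{I(\tau_j)}\beta_{X_x}=x_j\alpha_j,\qquad\alpha_j=g(q^{d-1}-1)|I(\tau_j)|,\qquad\sum_j\alpha_j\asymp\Lambda_1(k).$$

Estimate $x_j$ by testing whether the integral of the mechanism's output over $I(\tau_j)$ exceeds $\alpha_j/2$. A wrong answer forces $L^1$ error at least $\alpha_j/2$ on that interval.

Fix the other bits, and let $p_0,p_1$ be the error probabilities for $x_j=0,1$. These two datasets differ in $g$ records, so (2) gives $1-p_0\le e(p_1+1/10)$. Hence $p_0+p_1\ge1/4$. Averaged over uniform $x$, the expected error is at least $\sum_j\alpha_j/16$. ∎

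### A.6 Proof of Corollary 6

With $k=\varepsilon^{-1}\log K\in[1,n]$, we have $\gamma_*=\Lambda_1(k)$.

(a) With probability at least $1-1/K$, all $KL$ noise variables have absolute value at most $(\Delta/\varepsilon)\log(K^2L)$. By Theorem 4(a), every message is then within some $\eta\le C'_{d,L}\gamma_*$ of its true descriptor.

The margin falls by at most $4\eta$, so it stays positive if $C_{d,L}>4C'_{d,L}$. With positive margin, average linkage completes all merges within clusters before making any between them. This last step is the partition-stability argument of Vomo-Donfack et al. (2026).

(b) The coordinates of $v(X)$ sum to $\mathrm{TP}(X)$. Theorem 3 therefore gives $X,X'$ that differ in at most $k$ records and satisfy $\|v(X)-v(X')\|_1\ge c\gamma_*$.

In federation $F_1$, client $1$ holds $X'$ and all others hold $X$. For $2\le i\le K$, federation $F_i$ also gives $X'$ to client $i$. These federations have distinct two-cluster partitions, each with margin at least $c\gamma_*$.

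Suppose a procedure succeeds with probability at least $2/3$ on all of them. By (2), on input $F_1$ it returns the partition of each other $F_i$ with probability at least $\frac23e^{-\varepsilon k}=\frac2{3K}$. Its failure probability on $F_1$ is then at least $\frac{2(K-1)}{3K}>\frac13$, a contradiction. ∎

### A.7 Proof of Proposition 7

All coordinates of $\phi$ are nonnegative. Two normalised descriptors therefore have nonnegative inner product, and their distance is at most $\sqrt2$.

For the lower bound, let $e_i$ be the standard basis of $\mathbb R^m$ and let $w=(1/m,\dots,1/m)$. Take

$$a_i=(e_i,w),\qquad b_j=(w,e_j),\qquad o=(w,w),$$

padded with zeros. With $\mu=1-1/m$, the squared distances are $2$ within each family, $2\mu$ between the families, and $\mu$ from $o$.

Let $X$ contain both families and $n-2m\ge1$ further copies of $a_1$. Obtain $X'$ by replacing one such copy with $o$. Every nonconstant coordinate has minimum $0$ and maximum $1$, so normalisation changes nothing. The 95th percentile of distances is the maximum $\sqrt2$, so truncation also changes nothing.

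For $t\in[\sqrt{2\mu},\sqrt2)$, the complex of $X$ is a complete bipartite graph. It gives $(m-1)^2$ finite bars, so $\|\phi(X)\|_2\ge(m-1)^2$. The complex of $X'$ is always discrete or a cone, so the degree-one part of $\phi(X')$ vanishes.

The degree-zero part of $\phi(X)$ has squared norm at most $21n^2+\log^2n+2n\le22n^2$. Thus $\langle\hat\phi(X),\hat\phi(X')\rangle\le\sqrt{22}\,n/(m-1)^2$, which gives the claim. ∎
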